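\documentclass[preprint]{elsarticle}

\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}

\begin{document}

\title{Lower bounds for the exact calculation of boundary crossing probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moscovich and Nadler calculate the boundary crossing probabilities of a Poisson process with $n$ jumps in $O(n^2\log n)$ operations. We show that $\Theta(n^2)$ is the optimal worst-case cost among exact algorithms that can, like theirs, report each probability before reading the next boundary point. We then prove that the exact crossing probability of an empirical distribution function is complete for the determinant, even for a one-sided boundary. Hence it has no closed form of bounded depth and polynomial size, and it cannot be computed in logarithmic space unless $\mathsf{L}=\mathsf{NL}$.
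\end{abstract}

\maketitle

\section{Introduction}

Let $U_{(1)}\le\ldots\le U_{(n)}$ be the order statistics of $n$ independent draws from $U[0,1]$. For two non-decreasing sequences $b,B\in[0,1]^n$, consider the \emph{two-sided non-crossing probability}
\begin{align}\label{eq:two}
    \pr{\forall i: b_i<U_{(i)}<B_i}.
\end{align}
This is the probability that the empirical cumulative distribution function (CDF) stays between two step functions, which jump at the points $b_i$ and $B_i$. Its \emph{one-sided} version,
\begin{align}\label{eq:one}
    P_n(b)=\pr{\forall i: b_i<U_{(i)}},
\end{align}
is a polynomial in $b$. Up to normalization and a change of variables, it is a Gon\v{c}arov polynomial \cite{KY} and the volume of the Pitman--Stanley polytope \cite{PS}. These probabilities give the $p$-values of supremum-type goodness-of-fit tests \cite{BJ,DJ} and the coverage of confidence bands \cite{Owen}.

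For a linear one-sided boundary there are short closed forms \cite{Daniels,BT}. The simplest is Daniels' identity, which gives $P_n(b)=1-\alpha$ when $b_i=\alpha i/n$. For general boundaries one has the determinant formula of Steck \cite{Steck} and recursions that take $O(n^3)$ operations \cite{Noe,KS}. Moscovich and Nadler \cite{MN} reduced the cost to $O(n^2\log n)$ by writing the recursion for a Poisson process as a chain of $2n$ convolutions. In the one-sided case $O(n^2)$ operations suffice \cite{MNS,Moscovich}.

This paper asks how far the method of \cite{MN} can be improved. One may keep its left-to-right sweep over the boundary and try to make each step cheaper. Alternatively, one may try to replace the chain of steps by a closed form or a very shallow parallel computation. We prove lower bounds for both approaches.

In Section \ref{sec:online} we study \emph{online} algorithms for a Poisson process, which report the exact probability of no crossing so far before they read the next boundary point. The method of \cite{MN} is of this kind. So is the calculation in an error-spending sequential design \cite{LD}, where the next point depends on the answer. We prove that the optimal cost is $\Theta(W)$, where $W$ is the number of states in the transition graph between the two boundaries. In the worst case $n^2$ operations are necessary. Thus only the logarithmic factor can be removed, and an exact algorithm that finds all these probabilities in $O(n^{2-\delta})$ operations must read $\Omega(n^\delta)$ points ahead.

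Our main result, proved in Section \ref{sec:det}, places no restriction on the order of the computation. It is a converse to Steck's formula: \emph{the determinant of an arbitrary $m\times m$ matrix is a linear combination of polynomially many values of the polynomial $P_n$}, where $n=m^{O(1)}$. In the language of algebraic complexity \cite{Burgisser}, $P_n$ is $\mathsf{VBP}$-complete under such reductions. Together with a theorem of Limaye, Srinivasan and Tavenas \cite{LST}, this shows unconditionally that the closed forms for linear boundaries cannot be extended to general ones with bounded depth and polynomial size.

In Section \ref{sec:pvalues} we turn to bit complexity and show that computing exact $p$-values for rational boundaries is equivalent to computing integer determinants. This holds even for one-sided boundaries within $n^{-c}$ of Daniels' line with $\alpha=0.05$, for any fixed $c$. The hardness extends to two-sample tests, that is, to counting lattice paths on one side of a staircase.

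We know of no published lower bounds of these kinds for Eq.~\eqref{eq:two}. The online bound adapts the parameter-counting argument of Motzkin and Belaga for polynomial evaluation with preprocessing \cite{Pan}. Related arguments for dynamic problems appear in \cite{FHM}. The closest precedent for the main result is the hardness of certain Schur polynomials, due to Chaugule et al.\ \cite{Schur}. Their proof uses a Jacobi--Trudi matrix with algebraically independent entries. In Steck's one-sided matrix each column depends on a single variable, so we need a different construction. Like them, we use the standard technique of extracting coefficients by interpolation.

Finally, we note the limits of these results. They concern exact or very precise answers, and say nothing about fixed precision. They also give no superlinear bound on the run-time of an algorithm that reads the whole boundary in advance and has unrestricted depth and memory.

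\section{Online lower bound for a Poisson process}\label{sec:online}

In this section we rescale time so that the Poisson process $\xi$ has intensity one. Let $0<b_1<\ldots<b_n$ and $B_1<\ldots<B_n$ be $2n$ distinct times with $b_i<B_i$. They define the boundaries
\[
    g(t)=\#\{i:B_i\le t\}-1,\qquad h(t)=\#\{i:b_i\le t\}+1 .
\]
Let $t_1<\ldots<t_{2n}$ be these times in sorted order and put $t_0=0$. The \emph{pattern} of the boundaries records which of the $t_k$ belong to $b$ and which to $B$. The task is to compute
\[
    S_k=\pr{\forall t\in[0,t_k]: g(t)<\xi(t)<h(t)},\qquad k=1,\ldots,2n .
\]
During the interval $(t_{k-1},t_k)$, the admissible values of $\xi$ range from $\ell_k=\#\{i:B_i\le t_{k-1}\}$ to $r_k=\#\{i:b_i\le t_{k-1}\}$. Set
\[
    w_k=r_k-\ell_k+1,\qquad W=\sum_{k=1}^{2n}w_k .
\]
These numbers depend only on the pattern. We always have $w_k\ge1$, and $w_k\ge2$ in the interval following each $b_i$. Hence $W\ge3n$.

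\begin{definition}
An \emph{algorithm} for a given pattern is a finite computation tree over the reals. An instruction either reads the next time $t_k$, performs an operation, branches on the sign of an available value, or outputs an available value. An \emph{operation} applies a continuously differentiable function with an open domain to at most two arguments. Each argument is a constant, a time already read or an earlier result. The algorithm has \emph{look-ahead} $L$ if it outputs every $S_k$ after reading at most $k+L$ times. It is \emph{online} if $L=0$.
\end{definition}

Thus arithmetic, exponentials, logarithms and special functions all have unit cost. The recursions of \cite{KS,MN} become online algorithms once the state vector is summed after each step. When restricted to the admissible states, the latter takes $O(W\log n)$ operations.

\begin{theorem}\label{thm:online}
For every pattern there is an online algorithm that uses $O(W)$ operations. Conversely, suppose that an algorithm with look-ahead $L$ is correct on a non-empty open set of boundaries with this pattern. Then on some non-empty open subset it performs at least
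\[
    \frac{W-2n}{L+1}\ \ge\ \frac{W}{3(L+1)}
\]
operations.
\end{theorem}

We start by describing the state of the process. Let $V_0=1$ and
\begin{align}\label{eq:V}
    V_m(t)=\operatorname{vol}\{u_1<\ldots<u_m<t:\ b_i<u_i<B_i\text{ for all }i\le m\}.
\end{align}
The density of having exactly $m$ jumps in $[0,t]$, at given locations, is $e^{-t}$. Therefore, with $\ell_{2n+1}=n$,
\begin{align}\label{eq:S}
    S_k=e^{-t_k}\sum_{m=\ell_{k+1}}^{r_k}V_m(t_k).
\end{align}
The sum is non-empty and positive because $b_i<B_i$.

\begin{lemma}\label{lem:state}
Fix a pattern and an index $k$, and write $\ell=\ell_k$, $r=r_k$. There are polynomials $c_\ell,\ldots,c_r$ in $t_1,\ldots,t_{k-1}$ such that
\begin{align}\label{eq:c}
    V_m(t)=\sum_{j=\ell}^{m}c_j\frac{t^{m-j}}{(m-j)!}
    \qquad\text{for } \ell\le m\le r,\quad t_{k-1}\le t\le t_k .
\end{align}
Given their values and $t_k$, the values for $k+1$ can be computed in $O(w_k)$ operations. The Jacobian of the map $(t_1,\ldots,t_{k-1})\mapsto(c_\ell,\ldots,c_r)$ has rank at least $w_k-1$ at every boundary with this pattern.
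\end{lemma}

\begin{proof}
For $m\ge1$ and $t\ge b_m$ we have
\begin{align}\label{eq:int}
    V_m(t)=\int_{b_m}^{\min(B_m,t)}V_{m-1}(u)\,du .
\end{align}
Thus on $(t_{k-1},t_k)$ we have $V_\ell'=0$, and $V_m'=V_{m-1}$ for $\ell<m\le r$. This gives Eq.~\eqref{eq:c}. Equivalently, $V_m(t)$ is the coefficient of $z^m$ in $C(z)e^{tz}$, where $C(z)=\sum_jc_jz^j$.

Initially $C=1$, and the continuity of $V_m$ at $t_k$ determines the update. If $t_k=b_{r+1}$, then $V_{r+1}(t_k)=0$. We keep the existing coefficients and append
\begin{align}\label{eq:append}
    c_{r+1}=-\sum_{j=\ell}^{r}c_j\frac{t_k^{\,r+1-j}}{(r+1-j)!}.
\end{align}
If $t_k=B_{\ell+1}$, we subtract from $C$ the series $c_\ell z^\ell e^{-t_kz}$, truncated at degree $r$. This removes the term $z^\ell$ from $C(z)e^{t_kz}$ and preserves the other terms up to degree $r$. Both updates are polynomial and cost $O(w_k)$ operations.

For the rank, fix $t\in(t_{k-1},t_k)$. Differentiate $V_m(t)$ with respect to $b_i$, where $m$ and $i$ both range from $\max(\ell,1)$ to $r$. All these $b_i$ are among $t_1,\ldots,t_{k-1}$. By Eq.~\eqref{eq:V} the derivative is zero for $i>m$, and by Eq.~\eqref{eq:int} it is $-V_{m-1}(b_m)$ for $i=m$. The volume $V_{m-1}(b_m)$ is positive, as one sees by taking each $u_i$ slightly larger than $b_i$. We thus obtain a non-singular triangular matrix of order at least $w_k-1$. Since the $V_m(t)$ are fixed linear functions of $c$, the claim follows.
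\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
By Eqs.~\eqref{eq:S} and \eqref{eq:c},
\begin{align}\label{eq:E}
    S_k=e^{-t_k}\sum_{j=\ell_k}^{r_k}c_jE_j(t_k),
    \qquad
    E_j(t)=\sum_{m=\max(j,\ell_{k+1})}^{r_k}\frac{t^{m-j}}{(m-j)!}.
\end{align}
All the values $E_j(t_k)$ are obtained from the partial sums of one exponential series in $O(w_k)$ operations. With Lemma \ref{lem:state}, this proves the upper bound.

For the lower bound, note that a continuous function on an open set either vanishes identically or has a constant non-zero sign on some non-empty open subset. Applying this at each branching, we find an open box $I_1\times\ldots\times I_{2n}$, inside the given set, on which the algorithm follows a single path. All values computed on this path are continuously differentiable functions of the times.

Fix $k$ and fix the values of $t_{k+1},\ldots,t_{2n}$. Call a value \emph{marked} if it is $t_k$ or the result of an operation with a marked argument. The output $S_k$ is marked, since by Eq.~\eqref{eq:E} it is not constant in $t_k$. Let $M_k$ be the number of operations with a marked result that precede this output. Each has at most one unmarked argument. Collecting those arguments into a vector $a$ of length at most $M_k$, we can write
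\[
    S_k=\Phi\big(t_k,\,a(t_1,\ldots,t_{k-1})\big)
\]
with $\Phi$ and $a$ continuously differentiable.

Now choose $w_k$ distinct points of $I_k$. Let $\Psi(t_1,\ldots,t_{k-1})$ be the vector of values of $S_k$ when $t_k$ is set to these points. The map $\Psi$ factors through $a$, so its Jacobian has rank at most $M_k$. On the other hand, $E_j$ has degree exactly $r_k-j$, so the $E_j$ form a basis of the polynomials of degree less than $w_k$. By Eq.~\eqref{eq:E}, $\Psi$ is a fixed invertible matrix times the vector $c$. Lemma \ref{lem:state} then gives $M_k\ge w_k-1$.

An operation performed when exactly $j$ times have been read is counted in $M_k$ only if $j-L\le k\le j$. The path therefore contains at least $\sum_k(w_k-1)/(L+1)$ operations.
\end{proof}

If all the $b_i$ precede all the $B_i$, then $W-2n=n^2$. Stopping the proof at $k=n$ shows that an upper boundary alone requires $n(n-1)/2$ online operations. For a Kolmogorov--Smirnov band of width $\Theta(\sqrt n)$, perturbed to make its times distinct and positive, the online cost is $\Theta(n^{3/2})$. The gap between the one-sided and two-sided run-times observed in \cite{MN} thus has a counterpart for optimal online algorithms.

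The algorithm in the proof is a two-sided version of the repeated integration used in \cite{MNS}. It involves alternating sums, and we make no claim about its numerical stability.

\section{Determinant completeness for the empirical CDF}\label{sec:det}

We now return to Eq.~\eqref{eq:one}. Taking all $B_i>1$ in Eq.~\eqref{eq:V} gives $P_n(b)=n!\,V_n(1)$. With $\gamma_k=k!\,c_k$, Eqs.~\eqref{eq:c} and \eqref{eq:append} become the classical Gon\v{c}arov recursion
\begin{align}\label{eq:gonc}
    \gamma_0=1,\qquad
    \gamma_k=-\sum_{j<k}\binom kj b_k^{\,k-j}\gamma_j,\qquad
    P_n(b)=\sum_{j=0}^n\binom nj\gamma_j .
\end{align}
By continuity this is valid whenever $0\le b_1\le\ldots\le b_n\le1$. Each $\gamma_k$ is a homogeneous integer polynomial of degree $k$. In this section $P_n$ denotes the polynomial in Eq.~\eqref{eq:gonc}, and we substitute arbitrary vectors into it. In Section \ref{sec:pvalues} these vectors are replaced by valid boundaries.

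\begin{definition}
Let $\Gamma$ be a directed graph on $\{0,\ldots,s\}$, $s\ge1$, whose edges go from smaller to larger vertices. Its \emph{path polynomial} is
\[
    F_\Gamma(x_0,\ldots,x_{s-1})=\sum_{0=i_0\to i_1\to\ldots\to i_d=s}x_{i_0}x_{i_1}\cdots x_{i_{d-1}},
\]
where the sum is over all paths from $0$ to $s$.
\end{definition}

Weights on edges can be moved to vertices by subdividing the edges. Hence path polynomials, with variables and constants substituted for the $x_i$, express all algebraic branching programs. In particular, Mahajan and Vinay \cite{MV} give a graph of size $m^{O(1)}$, constructible in logarithmic space, whose path polynomial becomes the $m\times m$ determinant when each $x_i$ is set to a suitable matrix entry or to $\pm1$.

\begin{theorem}\label{thm:complete}
For every such graph $\Gamma$ and every $n\ge36s^4$ there is a polynomial identity
\[
    F_\Gamma(x)=\sum_{\nu=1}^{O(n^3)}\lambda_\nu\,P_n\big(b^{(\nu)}(x)\big),
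\]
where the $\lambda_\nu$ are rational, and each coordinate of $b^{(\nu)}(x)$ is a rational number or a rational multiple of one variable.
\end{theorem}

The recursion \eqref{eq:gonc} already sums over paths, but in a complete graph whose edges cannot be chosen separately. We first build a step that multiplies the last value by an arbitrary weight and ignores all earlier values. We then use such steps to cancel the unwanted edges.

\begin{definition}
A \emph{program} with spacing $p$ consists of integer levels $0=k_0<k_1<\ldots<k_N=n$, with $k_i-k_{i-1}\ge p>N\ge1$, and of values $z_0=1,z_1,\ldots,z_N$. Each $z_i$ with $i\ge1$ is given by one of the rules
\[
    z_i=-\sum_{j<i}\binom{k_i}{k_j}z_j\quad\text{(a \emph{sum step})},
    \qquad
    z_i=\omega_iz_{i-1}\quad\text{(a \emph{scaling step} of weight $\omega_i$)}.
\]
The last step is a sum step.
\end{definition}

To a program we associate a vector $b(\sigma,\tau)$ that depends on two auxiliary variables. For every sum step $i<N$, set $b_{k_i}=1$. For every scaling step $i$, set
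\[
    b_{k_i-1}=\tau,\qquad
    b_{k_i}=\frac{\sigma\,\omega_i}{\kappa_i\,\tau^{d_i-1}},
    \qquad\text{where}\quad
    d_i=k_i-k_{i-1},\quad \kappa_i=k_i\binom{k_i-1}{k_{i-1}}.
\]
These indices are distinct because $d_i\ge2$. All other coordinates, including $b_n$, are zero. Below, square brackets denote the extraction of a coefficient.

\begin{lemma}\label{lem:program}
For every program with spacing $p$,
\[
    z_N=-\sum_{e=0}^{p-1}[\sigma^e\tau^0]\,P_n\big(b(\sigma,\tau)\big).
\]
Hence $z_N$ is a linear combination of the values of $P_n(b(\sigma,\tau))$ on the grid $\{1,\ldots,n+1\}\times\{1,\ldots,n^2+n+1\}$, with rational coefficients that depend only on $n$ and $p$.
\end{lemma}

\begin{proof}
Treat the weights as variables and let $R=\mathbb Q[\omega,\sigma,\tau]$. For $f,f'\in R[\tau^{-1}]$, write $f\approx f'$ if
\[
    f-f'\in\tau R+\sigma^pR[\tau^{-1}].
\]
This relation is preserved by addition and by multiplication by elements of $R$. Let $z_i(\sigma)\in R$ be the values of the program when every $\omega_i$ is replaced by $\sigma\omega_i$. We claim that
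\[
    \gamma_{k_i}\approx z_i(\sigma)\quad\text{for }i<N,
    \qquad
    \gamma_j\approx0\quad\text{for all other }j\le n .
\]
The proof is by induction on the index. If $b_j=0$ then $\gamma_j=0$. At a sum step the claim is immediate from Eq.~\eqref{eq:gonc}.

Consider a scaling step $i$. Since $\gamma_j=0$ for $k_{i-1}<j<k_i-1$, we have $\gamma_{k_i-1}=-\tau^{d_i-1}H$, where
\[
    H=\sum_{j\le k_{i-1}}\binom{k_i-1}{j}\tau^{k_{i-1}-j}\gamma_j
    \approx\binom{k_i-1}{k_{i-1}}z_{i-1}(\sigma).
\]
As $d_i\ge2$, it follows that $\gamma_{k_i-1}\approx0$. In the recursion for $\gamma_{k_i}$, every term with $j\le k_{i-1}$ contains the factor $b_{k_i}^{d_i}$, and so lies in $\sigma^pR[\tau^{-1}]$. Only the term $j=k_i-1$ remains, and in it the factor $\tau^{d_i-1}$ cancels:
\[
    \gamma_{k_i}\approx-k_ib_{k_i}\gamma_{k_i-1}
    =\frac{k_i\,\sigma\,\omega_i}{\kappa_i}\,H
    \approx\sigma\omega_iz_{i-1}(\sigma)=z_i(\sigma).
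\]
This proves the claim. Consequently,
\[
    P_n\approx\sum_{i<N}\binom n{k_i}z_i(\sigma)=-z_N(\sigma).
\]
The functional $\sum_{e<p}[\sigma^e\tau^0]$ vanishes on $\tau R+\sigma^pR[\tau^{-1}]$. It maps $z_N(\sigma)$, whose degree in $\sigma$ is at most $N<p$, to $z_N(1)=z_N$. This gives the formula.

Finally, $\tau^{n^2}P_n(b(\sigma,\tau))$ is a polynomial of degree at most $n$ in $\sigma$ and at most $n^2+n$ in $\tau$. Its coefficients are recovered by Lagrange interpolation on the stated grid.
\end{proof}

Next we solve the linear equations that will cancel the edges. We take the spacing to be a prime, since modulo this prime the equations reduce to polynomial interpolation.

\begin{lemma}\label{lem:system}
Let $p$ be a prime and let $u\ge0$, $d\ge1$ and $K_1,\ldots,K_d$ be integers. Suppose that the numbers $m_j=\lfloor K_j/p\rfloor$ are distinct and satisfy $u+d-1\le m_j<p$. Then the matrix of the system
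\[
    \sum_{l=0}^{d-1}\binom{K_j}{p(u+l)}y_l=\beta_j,\qquad j=1,\ldots,d,
\]
is invertible modulo $p$, and hence over $\mathbb Q$. The solution modulo $p$ is
\begin{align}\label{eq:solution}
    y_l=\binom{u+l}{l}\sum_{e=0}^l(-1)^{l-e}\binom le\varphi(e),
\end{align}
where $\varphi\in\mathbb F_p[X]$ is the polynomial of degree less than $d$ with $\varphi(m_j-u)=\beta_j/\binom{m_j}{u}$.
\end{lemma}

\begin{proof}
The points $m_j-u$ are distinct modulo $p$, and $\binom{m_j}{u}$ is non-zero modulo $p$. Thus $\varphi$ exists. By Lucas' theorem, $\binom{K_j}{p(u+l)}\equiv\binom{m_j}{u+l}$ modulo $p$. Also,
\[
    \binom{m_j}{u+l}\binom{u+l}{l}=\binom{m_j}{u}\binom{m_j-u}{l}.
\]
The sum in Eq.~\eqref{eq:solution} is the $l$-th forward difference of $\varphi$ at zero. By Newton's formula, the left side of the $j$-th equation is therefore congruent to $\binom{m_j}{u}\varphi(m_j-u)=\beta_j$. Since the right side was arbitrary, the matrix is invertible.
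\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
The construction works for any integer $n$ and prime $p$ that satisfy
\begin{align}\label{eq:np}
    s(2s+1)\le\lfloor n/p\rfloor<p .
\end{align}
If $n\ge36s^4$, then any prime in $(\sqrt n,2\sqrt n\,]$ will do, and one exists by Bertrand's postulate.

Put $m_i=i(2s+1)$ and $K_i=pm_i$ for $0\le i<s$, and put $K_s=n$. The program has sum steps at the levels $K_1,\ldots,K_s$. Denote its value at level $K_i$ by $v_i$, so that $v_0=1$. For each $i<s$, reserve two blocks of $s-i$ consecutive positions,
\[
    J_i=\{m_i+1,\ldots,m_i+s-i\},\qquad
    J_i'=\{m_i+s+1,\ldots,m_i+2s-i\}.
\]
Let $A$ be the adjacency matrix of $\Gamma$. By Lemma \ref{lem:system}, applied to $K_{i+1},\ldots,K_s$, there are rational numbers $y_u$ such that for all $j>i$,
\begin{align}\label{eq:cancel}
    \sum_{u\in J_i}\binom{K_j}{pu}y_u=-\binom{K_j}{K_i},
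    \qquad
    \sum_{u\in J_i'}\binom{K_j}{pu}y_u=-A_{ij}.
\end{align}

Place a scaling step at level $pu$ for each $u\in J_i\cup J_i'$ with $y_u\ne0$. Its weight is $y_u$ divided by the preceding non-zero $y_{u'}$ with $u'\in J_i\cup J_i'$, or just $y_u$ if there is none. The weight of the first step in $J_i'$, if there is one, is further multiplied by $x_i$. The value at level $pu$ is then $y_uv_i$ for $u\in J_i$ and $y_ux_iv_i$ for $u\in J_i'$. By Eq.~\eqref{eq:np}, consecutive levels are at least $p$ apart and there are at most $s(2s+1)<p$ steps. Hence this is a program with spacing $p$.

Its sum steps give
\begin{align}\label{eq:v}
    v_j=-\sum_{i<j}v_i\left[\binom{K_j}{K_i}+\sum_{u\in J_i}\binom{K_j}{pu}y_u
    +x_i\sum_{u\in J_i'}\binom{K_j}{pu}y_u\right]
    =\sum_{i<j}A_{ij}\,x_i\,v_i .
\end{align}
This is the recursion for summing over paths in $\Gamma$, so the last value is $v_s=F_\Gamma(x)$. Lemma \ref{lem:program} completes the proof.
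\end{proof}

Conversely, Eq.~\eqref{eq:gonc} is a branching program of size $O(n^3)$, so $P_n$ is $\mathsf{VBP}$-complete under linear combinations of substitutions. In particular, $P_n$ has formulas of polynomial size if and only if the determinant does. Likewise, suppose that $P_n$ has arithmetic circuits of polynomial size, fan-in two and depth $o(\log^2n)$. Then the $m\times m$ determinant has such circuits of depth $o(\log^2m)$, which would beat the classical $O(\log^2m)$ bound \cite{Berkowitz}.

For bounded depth the conclusion is unconditional. By a \emph{closed form of depth $D$} we mean a circuit with real constants and at most $D$ layers of gates. Each gate is a linear combination, a product of any number of factors, or a quotient. The size is the number of wires. For example, the Birnbaum--Tingey formula \cite{BT} has bounded depth and size $O(n^2)$. Any bounded number of rounds of Fourier transforms, truncations and pointwise products also gives a closed form of bounded depth.

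\begin{corollary}\label{cor:closed}
For every $D$ there is $c>0$ such that, for all large $n$, any closed form of depth $D$ that equals $P_n$ on a non-empty open set of boundaries has size at least $n^{(\log n)^c}$.
\end{corollary}

\begin{proof}
We use the following theorem of \cite{LST}. Let $\mathrm{IMM}_{m,d}$ be the $(1,1)$ entry of a product of $d$ generic $m\times m$ matrices, where $d\to\infty$ and $d=o(\log m)$. In characteristic zero, its division-free circuits of any fixed depth have size at least $m^{d^{\eta}}$, where $\eta>0$ depends only on the depth.

Consider a closed form of size $Z$ as in the statement. It equals $P_n$ as a rational function. Unfold it into a formula, and compute a numerator and a denominator at each gate. Since $D$ is fixed, this writes $P_n$ as a quotient of two division-free formulas of bounded depth and size $Z^{O(1)}$. Strassen's division elimination removes the last quotient, at a polynomial cost in size and an additive constant in depth \cite[Lemma 2.5]{Schur}.

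Take $m=\lfloor n^{1/9}\rfloor$ and $d=\lfloor\sqrt{\log m}\rfloor$. Then $\mathrm{IMM}_{m,d}$ is obtained from a path polynomial with $s\le2dm^2$ by setting some variables to one, and $36s^4\le n$ for large $n$. By Theorem \ref{thm:complete} it has a division-free circuit of bounded depth and size $(nZ)^{O(1)}$. Thus $(nZ)^{O(1)}\ge m^{d^\eta}$, and the claim follows with $c=\eta/3$.
\end{proof}

\section{Hardness of p-values for goodness-of-fit statistics}\label{sec:pvalues}

Let $u_{(1)}\le\ldots\le u_{(n)}$ be a sorted sample after the probability integral transform. For a boundary $b$, the one-sided statistic $\max_i(b_i-u_{(i)})$ has $p$-value $1-P_n(b)$ at zero. We now show that these actual $p$-values are hard to compute, by algorithms that need not be algebraic.

The input consists of integers $0\le a_1\le\ldots\le a_n\le q$ with $q\ge1$. We write them in unary, so that the hardness does not come from very precise boundaries. The output, in binary, is the integer
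\[
    G_n(a;q)=q^nP_n(a/q)=\sum_{j=0}^n\binom nj\gamma_j(a)\,q^{n-j}.
\]
The two-sided problem is defined in the same way. A \emph{reduction} is a logspace-uniform threshold circuit of constant depth and polynomial size, with one layer of oracle calls. Such reductions can be carried out in logarithmic space, and also in logarithmic depth with fan-in two. By \cite{HAB}, these circuits can compute iterated sums and products of integers and of univariate integer polynomials, divide with remainder, and perform Chinese remaindering.

\begin{theorem}\label{thm:boolean}
The exact one-sided problem, the exact two-sided problem and the computation of integer determinants reduce to one another. Moreover, for every fixed integer $c\ge1$, the determinant reduces to one-sided instances whose boundary $b=a/q$ is strictly increasing and satisfies
\[
    \max_i\Big|b_i-\frac{i}{20n}\Big|\le n^{-c},
    \qquad
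    \big|(1-P_n(b))-0.05\big|\le n^{-c}.
\]
\end{theorem}

\begin{proof}
The one-sided problem is a special case of the two-sided one. The probability in Eq.~\eqref{eq:two} is zero unless $b_i<B_i$ for all $i$. In that case, by Steck's formula \cite{Steck}, it equals
\[
    n!\,\det\left[\frac{(B_i-b_j)_+^{\,j-i+1}}{(j-i+1)!}\right]_{i,j=1}^n,
\]
where the entries with $j<i-1$ are zero. Clearing denominators gives an integer determinant. It remains to reduce the determinant to the stated instances, which we do in two steps.

\emph{Step 1: reduction to values of $G_n$ at arbitrary integer points.}
Write the given determinant as $F_\Gamma(x)$ with integer $x_i$, using \cite{MV}. Its absolute value is less than $2^H$ for some $H$ that is polynomial in the input length. It is therefore determined by its residues modulo the first $H+1$ primes $p>s(2s+1)$. These primes are polynomially bounded.

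For each such $p$ take $n=ps(2s+1)$, which satisfies Eq.~\eqref{eq:np}. Build the program of Theorem \ref{thm:complete}, but with integers $y_u\in\{0,\ldots,p-1\}$ that solve Eq.~\eqref{eq:cancel} modulo $p$. By Eq.~\eqref{eq:solution} and Lagrange's formula, the $y_u$ are sums and products modulo $p$ of bounded nesting depth, so the reduction can compute them. The values $v_j$ are now integers, and the second equality in Eq.~\eqref{eq:v} holds modulo $p$. Hence $v_s\equiv F_\Gamma(x)\pmod p$.

Lemma \ref{lem:program} expresses the integer $v_s$ exactly as a linear combination of values of $P_n$ at explicit rational points of polynomial bit length. The coefficients come from Lagrange polynomials, which are products of linear factors. After multiplying out denominators, it suffices to evaluate the polynomial $G_n$ at polynomially many integer points $(a;q)$ of polynomial bit length.

\emph{Step 2: reduction to valid boundaries.}
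Expanding Eq.~\eqref{eq:gonc} gives at most $2^n$ monomials, each with a coefficient of absolute value at most $n!$. Thus $G_n(a;q)$ has polynomial bit length, and it is determined by its residues modulo polynomially many primes $\rho$ of polynomial magnitude. For each $\rho$, set $T=n^{c+1}$ and
\[
    a_i'=(a_i\bmod\rho)+i\rho T,\qquad q'=(q\bmod\rho)+20n\rho T .
\]
Since $G_n$ has integer coefficients, $G_n(a';q')\equiv G_n(a;q)\pmod\rho$. The new numbers are polynomially bounded and satisfy $0<a_1'<\ldots<a_n'<q'$, so they form a valid instance. All these instances can be written down before any oracle call is made.

The boundary $b=a'/q'$ satisfies
\[
    \Big|b_i-\frac i{20n}\Big|
    =\frac{|20n(a_i\bmod\rho)-i(q\bmod\rho)|}{20nq'}
    \le\frac1{20nT}.
\]
Each $U_{(i)}$ has density at most $n$. By a union bound, $P_n(b)$ is within $n/(20T)\le n^{-c}$ of its value on the line $i/(20n)$. By Daniels' identity that value is $0.95$.
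\end{proof}

The integer determinant is complete for the class $\mathsf{GapL}$ (see \cite{MV}). This class contains path counting in directed acyclic graphs, which decides the $\mathsf{NL}$-complete reachability problem. Therefore exact $p$-values cannot be computed in logarithmic space unless $\mathsf L=\mathsf{NL}$. Nor do they have uniform Boolean circuits of fan-in two and logarithmic depth, unless $\mathsf{NC}^1=\mathsf{NL}$.

We end with two extensions. The first shows that a small fraction of the bits of the answer is already hard to compute. The second concerns two samples of sizes $n$ and $q$. Let $u_i$ count the points of the second sample that lie below the $i$-th smallest point of the first. If both samples come from the same continuous distribution, all non-decreasing sequences $u\in\{0,\ldots,q\}^n$ are equally likely. The one-sided non-crossing probability is then $\Lambda(a;q)/\binom{n+q}{n}$, where
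\[
    \Lambda(a;q)=\#\{u\in\mathbb Z^n:\ u_1\le\ldots\le u_n\le q,\ u_i\ge a_i\text{ for all }i\}.
\]
This is also the number of Young diagrams contained in the diagram with rows $q-a_1,\ldots,q-a_n$.

\begin{corollary}
The integer determinant reduces to each of the following problems, with $0\le a_1\le\ldots\le a_n\le q$ given in unary:
\begin{enumerate}
    \item approximating $P_n(a/q)$ to within $2^{-n^\delta}$, for any fixed $\delta>0$;
    \item computing $\Lambda(a;q)$ exactly.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:boolean} it suffices to recover $G_n(a;q)$ for a valid instance.

For the first problem, let $b=a/q$. Take a sample of size $n'>n$ and put $\theta=1/n'$. Consider the two boundaries of length $n'$
\[
    b'=(\theta b_1,\ldots,\theta b_n,\theta,\ldots,\theta),\qquad
    b''=(\theta b_1,\ldots,\theta b_{n-1},\theta,\ldots,\theta).
\]
A sample respects $b'$ but not $b''$ exactly when $n$ of its points lie in $[0,\theta]$ and these points respect $\theta b$. Hence
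\[
    P_{n'}(b')-P_{n'}(b'')=\binom{n'}{n}\theta^n(1-\theta)^{n'-n}\,P_n(b).
\]
The factor multiplying $P_n(b)$ is at least $n^{-n}/4$. Choose a polynomially bounded $n'$ with $(n')^\delta\ge n\log_2(qn)+5$. The two approximate values then determine $q^nP_n(b)$ to within $1/4$, and rounding gives $G_n(a;q)$.

For the second problem, the inequalities defining $\Lambda(a;q)$ describe a polytope of volume $G_n(a;q)/n!$. Its vertices are integral, since every constraint bounds a coordinate, or a difference of two coordinates, by an integer. By Ehrhart's theorem, for positive integers $t$ the count $\Lambda(ta;tq)$ is a polynomial in $t$ of degree at most $n$, and its coefficient of $t^n$ is this volume. Its $n$-th finite difference over $t=1,\ldots,n+1$ therefore equals $G_n(a;q)$.
\end{proof}

\section{References}

\renewcommand{\bibsection}{}
\begin{thebibliography}{99}

\bibitem{KY} J.~P.~S. Kung, C.~Yan, Gon\v{c}arov polynomials and parking functions, J. Combin. Theory Ser. A 102 (2003) 16--37.

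\bibitem{PS} J.~Pitman, R.~P. Stanley, A polytope related to empirical distributions, plane trees, parking functions, and the associahedron, Discrete Comput. Geom. 27 (2002) 603--634.

\bibitem{BJ} R.~H. Berk, D.~H. Jones, Goodness-of-fit test statistics that dominate the Kolmogorov statistics, Z. Wahrsch. Verw. Gebiete 47 (1979) 47--59.

\bibitem{DJ} D.~Donoho, J.~Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962--994.

\bibitem{Owen} A.~B. Owen, Nonparametric likelihood confidence bands for a distribution function, J. Amer. Statist. Assoc. 90 (1995) 516--521.

\bibitem{Daniels} H.~E. Daniels, The statistical theory of the strength of bundles of threads. I, Proc. Roy. Soc. London Ser. A 183 (1945) 405--435.

\bibitem{BT} Z.~W. Birnbaum, F.~H. Tingey, One-sided confidence contours for probability distribution functions, Ann. Math. Statist. 22 (1951) 592--596.

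\bibitem{Steck} G.~P. Steck, Rectangle probabilities for uniform order statistics and the probability that the empirical distribution function lies between two distribution functions, Ann. Math. Statist. 42 (1971) 1--11.

\bibitem{Noe} M.~No\'e, The calculation of distributions of two-sided Kolmogorov--Smirnov type statistics, Ann. Math. Statist. 43 (1972) 58--64.

\bibitem{KS} E.~Khmaladze, E.~Shinjikashvili, Calculation of noncrossing probabilities for Poisson processes and its corollaries, Adv. Appl. Probab. 33 (2001) 702--716.

\bibitem{MN} A.~Moscovich, B.~Nadler, Fast calculation of boundary crossing probabilities for Poisson processes, Statist. Probab. Lett. 123 (2017) 177--182. arXiv:1503.04363.

\bibitem{MNS} A.~Moscovich, B.~Nadler, C.~Spiegelman, On the exact Berk--Jones statistics and their $p$-value calculation, Electron. J. Stat. 10 (2016) 2329--2354.

\bibitem{Moscovich} A.~Moscovich, Fast calculation of $p$-values for one-sided Kolmogorov--Smirnov type statistics, arXiv:2009.04954 (2020).

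\bibitem{LD} K.~K.~G. Lan, D.~L. DeMets, Discrete sequential boundaries for clinical trials, Biometrika 70 (1983) 659--663.

\bibitem{Burgisser} P.~B\"urgisser, Completeness classes in algebraic complexity theory, arXiv:2406.06217 (2024).

\bibitem{LST} N.~Limaye, S.~Srinivasan, S.~Tavenas, Superpolynomial lower bounds against low-depth algebraic circuits, in: Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021, pp. 804--814.

\bibitem{Pan} V.~Ya. Pan, Methods of computing values of polynomials, Russian Math. Surveys 21 (1966) 105--136.

\bibitem{FHM} G.~S. Frandsen, J.~P. Hansen, P.~B. Miltersen, Lower bounds for dynamic algebraic problems, Inform. and Comput. 171 (2001) 333--349.

\bibitem{Schur} P.~Chaugule, M.~Kumar, N.~Limaye, C.~K. Mohapatra, A.~She, S.~Srinivasan, Schur polynomials do not have small formulas if the determinant doesn't!, arXiv:1911.12520 (2019).

\bibitem{MV} M.~Mahajan, V.~Vinay, Determinant: combinatorics, algorithms, and complexity, Chicago J. Theoret. Comput. Sci. (1997), Article 5.

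\bibitem{Berkowitz} S.~J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, Inform. Process. Lett. 18 (1984) 147--150.

\bibitem{HAB} W.~Hesse, E.~Allender, D.~A.~M. Barrington, Uniform constant-depth threshold circuits for division and iterated multiplication, J. Comput. System Sci. 65 (2002) 695--716.

\end{thebibliography}
\end{document}
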